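\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}

\title{A Necessary and Sufficient Condition for Finite Identifiability of Logistic Conditional Models for Binary Data with Non-ignorable Dropout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When repeated binary responses are subject to non-ignorable dropout, a model can be unidentifiable although it has far fewer parameters than cells. We determine exactly when its identified set is finite for almost every parameter value. The response and the dropout follow logistic regressions with separate parameters, the covariates take finitely many values, and dropout does not depend on future responses. The two designs are arbitrary, and may include homogeneous linear equality constraints across time. We prove that the rank of the Fisher information is, almost everywhere, the minimum of a parameter count over the partitions of the cells. The count needs a single correction: a block loses one parameter when its linear predictors fit on the edges of a two-coloured simplex. For rational designs the rank can be computed in deterministic polynomial time from the list of cells. Uniqueness of the parameter is harder. It holds almost everywhere under a strict count if the response model is saturated, but deciding it is coNP-hard already for the logistic AR(1) model with linear equality constraints.
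\end{abstract}

\section{Introduction}

Participants in a longitudinal study often leave for reasons connected with the response that was about to be measured. In the contraceptive trial of \citet{machin88}, 1151 women received one of two doses of depot medroxyprogesterone acetate (DMPA), amenorrhea was recorded in four periods, and only 714 of them completed the study. A likelihood analysis of such data needs a model for the responses and a model for dropout. The responses may be described by a conditional model, which regresses each one on its predecessors, or by a marginal model \citep{molenberghs97}. Dropout is usually described by a logistic regression that includes the current, possibly unobserved, response \citep{diggle94}.

The parameters of the combined model need not be identifiable. Conditions for particular binary models were given by \citet{glonek99} and \citet{ma03}. Later work relies on an instrumental variable \citep{wang14,beppu23} or on particular parametric families \citep{miao16,cui17}. With discrete covariates and no instrument, one often falls back on comparing the numbers of unknowns and equations; see, for example, \citet[Section~2.2]{beppu22}, who model the respondents' outcomes. For one given model it is also possible to evaluate the rank of a Jacobian, symbolically or at a random point \citep{rothenberg71,catchpole97}. Such a calculation does not say which features of a design cause a failure.

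\citet{morikawa14} asked for a condition that is both exact and easy to check. For conditional models with different parameters at different times, they reduced the question to one system of nonlinear equations per time. They solved this system for the logistic AR(1) and AR(2) models, and suggested counting its equations as a first check in general. They left open the models with equality constraints across time, for which the systems no longer separate.

We give an exact condition for logistic conditional models with arbitrary designs, with or without homogeneous linear constraints. We assume that the covariates have finite support, that dropout does not depend on future responses, and that the two regressions share no parameter. Theorem~\ref{thm:main} gives the dimension of the identified set at almost every parameter value, and hence decides whether this set is finite. It shows that counting fails in general, and that one explicit configuration accounts for every failure. For rational designs the condition can be checked in polynomial time (Theorem~\ref{thm:alg}). Unless P${}={}$NP, no such check exists if ``finite'' is replaced by ``a single point'' (Theorem~\ref{thm:hard}).

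The formula has the shape of the theorems of \citet{laman70} and \citet{lovasz82} on rigid frameworks in the plane, which were extended to products of two linear forms by \citet{bernstein22}; see also \citet{antolini25}. Those results do not cover our cell probabilities, whose factors are not linear. From rigidity theory we borrow the decomposition into matroid components, and the observation that a linear relation among gradients persists along a generic level set \citep{connelly05}. The new step is to compare this relation with the one at the negative of the parameter.

In what follows, $Y_1,\dots,Y_T$ are binary responses, and $M_t$ equals $1$ if $Y_t$ is missing and $0$ otherwise. Missingness is monotone and $M_1=0$. The covariate $X$ is always observed and takes finitely many values, each with positive probability. We write $\sigma(u)=e^u/(1+e^u)$. ``Almost every'' refers to Lebesgue measure.

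\section{Identification Problem}

A \emph{history} is a tuple $h=(t,x,y_1,\dots,y_{t-1})$. We consider the models
\begin{align}
P(Y_t=1\mid x,y_1,\dots,y_{t-1})&=\sigma(\bm u_h^{\top}\theta), &&t\ge1,\label{resp}\\
P(M_t=1\mid M_{t-1}=0,x,y_1,\dots,y_T)&=\sigma(\bm v_{h,y_t}^{\top}\tau), &&t\ge2,\label{drop}
\end{align}
where $\bm u_h$ and $\bm v_{h,y}$ are arbitrary known real vectors, and $\xi=(\theta,\tau)$ ranges over $\R^d$. Homogeneous linear constraints on $\theta$, or on $\tau$, are covered by solving them and changing the design vectors.

\begin{example}[Logistic AR(1) model]\label{ex:ar1}
There is no covariate, the logit of $P(Y_1=1)$ is free, and for $t\ge2$ the linear predictors in \eqref{resp} and \eqref{drop} are
\[
\theta_{t0}+\theta_{t,t-1}y_{t-1}\qquad\text{and}\qquad \tau_{t0}+\tau_{t,t-1}y_{t-1}+\tau_{tt}y_t .
\]
This model is not identifiable \citep[Proposition~2.1]{morikawa14}. A typical equality constraint is $\tau_{22}=\dots=\tau_{TT}$.
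\end{example}

\begin{definition}
The \emph{identified set} $I(\xi)$ consists of all parameter values that give the same law of the observed data as $\xi$. The model is \emph{finitely identifiable} if $I(\xi)$ is finite for almost every $\xi$. It is \emph{generically identifiable} if $I(\xi)=\{\xi\}$ for almost every $\xi$.
\end{definition}

A \emph{cell} is a pair $k=(h,y)$ with $y\in\{0,1\}$. It carries two linear forms on $\R^d$,
\[
a_k(\xi)=(1-2y)\,\bm u_h^{\top}\theta,\qquad b_k(\xi)=\bm v_{h,y}^{\top}\tau,
\]
where $b_k=0$ if $t=1$. Cells with the same pair $(a_k,b_k)$ are regarded as one, and $E$ denotes the set of cells. Put
\begin{equation}\label{f}
f_k(\xi)=\frac1{(1+e^{a_k(\xi)})(1+e^{b_k(\xi)})},\qquad f=(f_k)_{k\in E}.
\end{equation}
The following reduction is essentially Lemma~2.1 of \citet{morikawa14}.

\begin{lemma}\label{lem:red}
We have $I(\xi)=\{\xi':f(\xi')=f(\xi)\}$, and the Fisher information at $\xi$ has the same rank as the Jacobian of $f$ at $\xi$.
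\end{lemma}

\begin{proof}
For $t\ge2$, $f_{(h,y)}=P(M_t=0,Y_t=y\mid M_{t-1}=0,h)$, and for $t=1$, $2f_{(h,y)}=P(Y_1=y\mid x)$. So $f$ is a smooth function of the observed law. Conversely, $P(M_t=0,y_1,\dots,y_t\mid x)$ is a product of these conditional probabilities. For $t<T$, subtracting from it the probabilities of its two continuations gives the probability of the record that ends at $t$. So the observed law is a smooth function of $f$. All records have positive probability, and the claim on ranks follows.
\end{proof}

For $K\subseteq E$, let
\[
d(K)=\dim\operatorname{span}\{a_k,b_k:k\in K\}.
\]
This is the number of parameters on which the cells of $K$ depend.

\begin{definition}\label{def:simp}
A nonempty set $K\subseteq E$ is \emph{simplicial} if there are linear forms $w_k$, $k\in K$, with the following properties.
\begin{enumerate}
\item[(a)] The set $\W$ of distinct forms among $w_k,\ w_k+a_k,\ w_k+b_k$ $(k\in K)$ is affinely independent.
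\item[(b)] There are signs $\epsilon:\W\to\{\pm1\}$ with $\epsilon(w_k+a_k)=\epsilon(w_k+b_k)=-\epsilon(w_k)$ for all $k\in K$.
\end{enumerate}
We call $(w_k)$ a \emph{witness}. We put $\rho(K)=d(K)-1$ if $K$ is simplicial, and $\rho(K)=d(K)$ otherwise.
\end{definition}

In words, $\W$ is the vertex set of a simplex, coloured with two colours. The two predictors of each cell are edges that leave a common vertex and end at vertices of the other colour. Nonempty subsets of a simplicial set are simplicial.

\begin{theorem}\label{thm:main}
For the model \eqref{resp}--\eqref{drop}, let
\begin{equation}\label{formula}
r^*=\min\{\rho(K_1)+\dots+\rho(K_m)\},
\end{equation}
where the minimum is over all partitions of $E$ into nonempty sets $K_1,\dots,K_m$.
\begin{enumerate}
\item[(i)] For almost every $\xi$, the Fisher information has rank $r^*$, and $I(\xi)$ is, near $\xi$, a manifold of dimension $d-r^*$.
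\item[(ii)] The model is finitely identifiable if and only if $r^*=d$.
\item[(iii)] We have $r^*=d$ if and only if there are $d$ cells such that every nonempty subset $K$ of them satisfies
\begin{equation}\label{count}
|K|\le d(K),\quad\text{with strict inequality if $K$ is simplicial.}
\end{equation}
\end{enumerate}
\end{theorem}

A single cell has $\rho\le1$, so the partition into single cells gives the usual necessary condition $d\le|E|$. Both answers have certificates that involve only the design: a partition with total less than $d$, or $d$ cells that satisfy \eqref{count}.

\subsection{Proof of Theorem \ref{thm:main}}

The gradient of $-\log f_k$ is $\sigma(a_k(\xi))a_k+\sigma(b_k(\xi))b_k$. Here $a_k$ involves only $\theta$, and $b_k$ only $\tau$. Changing the signs of the $\tau$-columns of the Jacobian preserves the rank of every set of rows, and turns this gradient into
\[
j_k(\xi)=\sigma(a_k(\xi))\,a_k-\sigma(b_k(\xi))\,b_k,
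\quad\text{the gradient of}\quad
F_k(\xi)=\log\frac{1+e^{a_k(\xi)}}{1+e^{b_k(\xi)}}.
\]
The next three lemmas concern the $F_k$, and hold for any finite family of pairs of linear forms.

Let $r(K)$ be the maximum over $\xi$ of the rank of $\{j_k(\xi):k\in K\}$. Clearly $r(K)\le d(K)$. Let $\Omega$ be the set of $\xi$ such that, for every $K$, this maximum is attained both at $\xi$ and at $-\xi$. Minors are analytic functions, so $\Omega$ is open and its complement is null. In particular $r$ is the rank function of a matroid.

We use the standard terms \citep[Chapters~1 and~4]{oxley11}. A set $K$ is \emph{independent} if $r(K)=|K|$. A \emph{circuit} is a minimal dependent set. A nonempty set is \emph{connected} if any two distinct elements of it lie in a circuit contained in it. Every set is the disjoint union of its maximal connected subsets, called \emph{components}, and its rank is the sum of their ranks.

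\begin{lemma}\label{lem:upper}
If $K$ is simplicial, then $r(K)\le d(K)-1$.
\end{lemma}

\begin{proof}
Fix $\xi$ and put $\varphi(w)=\epsilon(w)e^{-w(\xi)}$ for $w\in\W$. By affine independence there is a vector $\zeta=\zeta(\xi)$ with $(w-w')(\zeta)=\varphi(w)-\varphi(w')$ for all $w,w'\in\W$. Then
$a_k(\zeta)=\varphi(w_k+a_k)-\varphi(w_k)=-\varphi(w_k)(1+e^{-a_k(\xi)})$, and likewise for $b_k$. Hence
\begin{equation}\label{zeta}
\sigma(a_k(\xi))\,a_k(\zeta)=\sigma(b_k(\xi))\,b_k(\zeta)=-\varphi(w_k)\ne0 .
\end{equation}
So all the $j_k(\xi)$, $k\in K$, vanish at $\zeta$, while the $a_k$ do not. The $j_k(\xi)$ therefore span a proper subspace of $\operatorname{span}\{a_k,b_k:k\in K\}$.
\end{proof}

If $F_k(\xi')=F_k(\xi)$, we can define
\begin{equation}\label{lambda}
\lambda_k(\xi')=\frac{1+e^{a_k(\xi)}}{1+e^{a_k(\xi')}}=\frac{1+e^{b_k(\xi)}}{1+e^{b_k(\xi')}} .
\end{equation}
In these coordinates the level sets of a circuit lie on straight lines.

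\begin{lemma}\label{lem:line}
Let $C$ be a circuit and $\xi\in\Omega$. There are nonzero numbers $\gamma_k$, $k\in C$, with the following property. If $\xi'$ is close enough to $\xi$ and $F_k(\xi')=F_k(\xi)$ for all $k\in C$, then $(\lambda_k(\xi')-1)_{k\in C}$ is a multiple of $(\gamma_k)_{k\in C}$.
\end{lemma}

\begin{proof}
Since $C$ is a circuit and $\xi\in\Omega$, there are relations
\[
\sum_{k\in C}c_k\,j_k(\xi)=0,\qquad \sum_{k\in C}\tilde c_k\,j_k(-\xi)=0 .
\]
Each is unique up to a factor, and all the coefficients are nonzero.

Fix $l\in C$. Near $\xi$, the functions $F_k$, $k\in C\setminus\{l\}$, have independent gradients, and adding $F_l$ does not raise the rank. By the constant rank theorem, $F_l$ is locally a smooth function of them. Differentiating this dependence gives a relation among the gradients whose coefficients depend only on the values of the $F_k$. These values agree at $\xi$ and $\xi'$, so $\sum_k c_kj_k(\xi')=0$ with the same $c_k$.

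The identity $\sigma(-u)=1-\sigma(u)=1/(1+e^u)$ gives
\[
j_k(\eta)=a_k-b_k-j_k(-\eta)\quad\text{for every }\eta,
\qquad\text{and}\qquad
j_k(-\xi')=\lambda_k(\xi')\,j_k(-\xi).
\]
Therefore
\[
0=\sum_{k\in C}c_k\{j_k(\xi)-j_k(\xi')\}=\sum_{k\in C}c_k\{\lambda_k(\xi')-1\}\,j_k(-\xi).
\]
By uniqueness of the relation at $-\xi$, the claim holds with $\gamma_k=\tilde c_k/c_k$.
\end{proof}

\begin{lemma}\label{lem:conn}
Let $K$ be connected and $r(K)<d(K)$. Then $r(K)=d(K)-1$, and $K$ is simplicial, with a witness in $V_K=\operatorname{span}\{a_k,b_k:k\in K\}$.
\end{lemma}

\begin{proof}
Pass to the quotient of $\R^d$ by the common kernel of the forms in $V_K$. A point is then determined by the values of these forms. Choose $\xi\in\Omega$ at which no nonzero form that is an integer combination of the $a_k$ and $b_k$ vanishes. This excludes only countably many hyperplanes.

\emph{Step 1: the level set is a curve.} Near $\xi$, the set where $F_k=F_k(\xi)$ for all $k\in K$ is a manifold of dimension $d(K)-r(K)\ge1$. Let $L$ be a small coordinate ball around $\xi$ in this manifold. Fix $l\in K$ and put $s=\lambda_l-1$. Every other $k\in K$ shares a circuit in $K$ with $l$. By Lemma~\ref{lem:line} there are constants $\gamma_k\neq0$ with
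\[
\lambda_k=1+\gamma_ks\quad\text{on }L,\qquad k\in K .
\]
By \eqref{lambda}, $s$ determines the values of all $a_k$ and $b_k$. Thus $s$ is a continuous injection of $L$ into $\R$. It follows that $L$ has dimension one, so $r(K)=d(K)-1$, and that $s$ ranges over an open interval containing $0$.

\emph{Step 2: a graph.} Write $\xi_s$ for the point of $L$ with coordinate $s$, and put
\[
P_k=-1/\gamma_k,\qquad Q_k=e^{a_k(\xi)}/\gamma_k,\qquad R_k=e^{b_k(\xi)}/\gamma_k .
\]
Solving \eqref{lambda} gives $e^{a_k(\xi_s)}=(e^{a_k(\xi)}-\gamma_ks)/(1+\gamma_ks)$, and likewise for $b_k$. That is,
\begin{equation}\label{logs}
a_k(\xi_s)=\log\frac{|s-Q_k|}{|s-P_k|},\qquad b_k(\xi_s)=\log\frac{|s-R_k|}{|s-P_k|}.
\end{equation}
Let $\mathcal P$ be the set of distinct real numbers among the $P_k,Q_k,R_k$. Form the directed multigraph on $\mathcal P$ with edges $P_k\to Q_k$ and $P_k\to R_k$ for $k\in K$. Every edge joins a positive and a negative number.

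\emph{Step 3: the linear relations are the cycles.} For $\bm n=(n_k,n_k')_{k\in K}\in\R^{2|K|}$, put
\[
\alpha(\bm n)=\sum_k(n_ka_k+n_k'b_k),\qquad
\partial\bm n=\sum_k\{n_k(\bm e_{Q_k}-\bm e_{P_k})+n_k'(\bm e_{R_k}-\bm e_{P_k})\},
\]
where the $\bm e_P$ are the unit vectors of $\R^{\mathcal P}$. By \eqref{logs},
\begin{equation}\label{div}
\alpha(\bm n)(\xi_s)=\sum_{P\in\mathcal P}(\partial\bm n)_P\log|s-P| .
\end{equation}
If $\alpha(\bm n)=0$, differentiation gives $\sum_P(\partial\bm n)_P/(s-P)=0$ on an interval, so $\partial\bm n=0$. Conversely, $\partial$ has an integer matrix, so its kernel is spanned by integer vectors. For such a vector, \eqref{div} gives $\alpha(\bm n)(\xi)=0$, and the choice of $\xi$ gives $\alpha(\bm n)=0$. Hence $\ker\alpha=\ker\partial$, and there is a linear isomorphism $\iota:\operatorname{im}\partial\to V_K$ with $\alpha=\iota\circ\partial$.

\emph{Step 4: the witness.} The graph is connected. Indeed, the two edges of a cell lie in the same component of the graph. If there were several components, $\iota$ would give a partition $K=K'\cup K''$ into nonempty sets with $V_K=V_{K'}\oplus V_{K''}$. No circuit could then meet both $K'$ and $K''$, contrary to the connectedness of $K$.

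So $\operatorname{im}\partial$ consists of all vectors with coordinate sum zero. Fix $P^\circ\in\mathcal P$ and put $w_P=\iota(\bm e_P-\bm e_{P^\circ})$. These forms are affinely independent, and $w_{P_k}+a_k=w_{Q_k}$ and $w_{P_k}+b_k=w_{R_k}$. Thus $w_k=w_{P_k}$ is a witness, with $\epsilon(w_P)$ equal to the sign of $P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma~\ref{lem:upper}, $r(K)\le\rho(K)$ for all nonempty $K$. By Lemma~\ref{lem:conn}, equality holds if $K$ is connected. Let $J\subseteq E$. Rank is subadditive, so $r(J)\le\sum_i\rho(K_i)$ for every partition of $J$, with equality for the partition into components. In particular $r(E)=r^*$. Part (i) follows from Lemma~\ref{lem:red} and the constant rank theorem on $\Omega$.

Condition \eqref{count} says that $|K|\le\rho(K)$. If $J$ is independent, its nonempty subsets satisfy $|K|=r(K)\le\rho(K)$. Conversely, if they all satisfy $|K|\le\rho(K)$, the partition into components gives $r(J)\ge|J|$. This proves (iii).

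If $r^*<d$, then $I(\xi)$ is infinite for almost every $\xi$, by (i). Suppose that $r^*=d$. Since $f$ is locally Lipschitz, $f(\R^d\setminus\Omega)$ has $d$-dimensional Hausdorff measure zero. On $\Omega$ the map $f$ is an immersion, hence locally bi-Lipschitz, so the preimage of this set is null. Thus $I(\xi)\subseteq\Omega$ for almost every $\xi$, and then every point of $I(\xi)$ is isolated. A subset of $\R^d$ defined by finitely many polynomial equations in exponentials of linear forms has finitely many connected components \citep{khovanskii91}. By \eqref{f}, $I(\xi)$ is such a set, so it is finite. This proves (ii).
\end{proof}

\subsection{Checking the Condition}

It is not necessary to run through all partitions in \eqref{formula}.

\begin{theorem}\label{thm:alg}
If the design vectors are rational, $r^*$ can be computed deterministically in time polynomial in the bit size of the list $(a_k,b_k)_{k\in E}$.
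\end{theorem}

We prove this in Appendix~\ref{app:alg}. The list is short for models of low order; the AR(1) model has at most $4T-2$ cells under any constraints.

The algorithm also treats a single coefficient $\xi_i$ of a model that is not finitely identifiable. Append an artificial cell with the pair of forms $(\xi_i,0)$. Its gradient is a nonzero multiple of that of $\xi_i$. So the rank is unchanged if and only if $\xi_i$ is constant on $I(\xi)$ near $\xi$, for almost every $\xi$.

\subsection{Examples of Unidentifiable Models}

Simplicial sets can make a model unidentifiable however large the excess of cells over parameters.

\begin{example}[A two-way layout]\label{ex:two}
Suppose that some time has its own parameters, and that the history enters through two crossed factors $i\in\{1,\dots,I\}$ and $j\in\{1,\dots,J\}$, with $I,J\ge2$. Let the response logit be $\alpha_i-\beta_j$, with $\beta_1=0$. Let the dropout logit be $\eta_j$ if $y=0$ and $\eta_i'$ if $y=1$. There are $2I+2J-1$ parameters and $2IJ$ cells. If the factors are $y_{t-1}$ and $y_{t-2}$, the response model is the logistic AR(2) model, and we have $7$ parameters and $8$ cells.

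Take $w_k=\beta_j$ for the cell $(i,j,0)$ and $w_k=\alpha_i$ for the cell $(i,j,1)$. Then $\W$ consists of the forms $\alpha_i$ and $\beta_j+\eta_j$, with sign $+$, and the forms $\beta_j$ and $\alpha_i+\eta'_i$, with sign $-$. They are affinely independent. So the cells of this time form a simplicial set, and the model is not finitely identifiable.

No criterion that ignores the link function can detect this. Write $\pi_j$ and $\pi'_i$ for the probabilities of staying. They satisfy the equations $f_{ij0}/\pi_j+f_{ij1}/\pi_i'=1$, which are linear in the reciprocals. On a $2\times2$ subtable, the determinant of these equations vanishes exactly when the cross-ratio of the $f_{ij1}/f_{ij0}$ is $1$, that is, when the response logits have no interaction. Hence the model at this time becomes generically identifiable if the response link is changed to the probit, or if interactions are added to the response model.
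\end{example}

\begin{example}[An equality constraint across time]
Let $x\in\{1,2,3\}$. For $t\ge2$, let the response logit be $\theta_t$ and the dropout logit be $\tau_t+\alpha_x+\gamma_{tx}y_t$, with $\alpha_1=0$. So the main effect of $x$ on dropout is the same at all times. With $n=T-1$, these times have $5n+2$ parameters and $6n$ cells.

The cells with $y_t=0$ depend on $2n+2$ parameters. They form a simplicial set, with witness $w_k=-\tau_t$ and vertices $-\tau_t$ of one sign and $\theta_t-\tau_t$, $\alpha_x$ of the other. Take this set as one block and the other $3n$ cells singly. The total is $5n+1$, so the model is not finitely identifiable for any $T\ge2$.
\end{example}

\subsection{Identifiability of Logistic AR(1) Model under Equality Constraints}

The simplest constraints hold some of the five coefficients of Example~\ref{ex:ar1} constant in $t$. These models can be classified by hand, as we do in Appendix~\ref{app:ar1}.

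\begin{proposition}\label{prop:ar1}
In the logistic AR(1) model, let the coefficients in a set $Q\subseteq\{\theta_{t0},\theta_{t,t-1},\tau_{t0},\tau_{t,t-1},\tau_{tt}\}$ be common to $t=2,\dots,T$, and let the others be free. The model is finitely identifiable if and only if $T\ge3$, $2\le|Q|\le4$, and $Q$ is neither $\{\theta_{t0},\tau_{t0}\}$ nor $\{\theta_{t0},\tau_{t0},\tau_{tt}\}$.
\end{proposition}

In particular, the constraint $\tau_{22}=\dots=\tau_{TT}$ mentioned by \citet{morikawa14} is never enough by itself in this model.

We turn to uniqueness. Call the response model \emph{saturated} if the histories are grouped into \emph{states}, each state has its own free response logit, and the dropout model depends on the history only through its state. Histories with $t=1$ are not grouped with later ones. The AR(1) model with free $\theta$ is saturated, and so is any model that leaves the law of the responses given $X$ unrestricted.

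For a state $h$ with $t\ge2$, let $q_h$ be the probability that $Y_t=1$ given $h$ and dropout at $t$. For fixed $\tau$, the map from the response logit of $h$ to $q_h$ is a diffeomorphism onto $(0,1)$. A value $\tau+\delta$ extends to a point of $I(\xi)$ exactly when the positive numbers $f_{(h,y)}(\xi)\{1+e^{b_{(h,y)}(\tau+\delta)}\}$, $y=0,1$, sum to one for every $h$. They are then the new response probabilities, so the extension is unique. Subtracting the same equation for $\delta=0$ and dividing by the dropout probability, we find that $I(\xi)$ is in bijection with the solutions $\delta$ of
\begin{equation}\label{tilt}
(1-q_h)\,e^{b_{(h,0)}(\delta)}+q_h\,e^{b_{(h,1)}(\delta)}=1\qquad\text{for all states $h$ with $t\ge2$.}
\end{equation}
Say that a subspace $W$ of the $\tau$-space \emph{moves} $h$ if $b_{(h,0)}$ and $b_{(h,1)}$ do not both vanish on $W$.

\begin{proposition}\label{prop:strict}
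Suppose that the response model is saturated and that every nonzero subspace $W$ moves more than $\dim W$ states. Then the model is generically identifiable.
\end{proposition}

\begin{proof}
Let $\delta\ne0$ solve \eqref{tilt}, and let $H$ be the set of states moved by the line through $\delta$. Let $W$ be the subspace on which the dropout predictors of all other states vanish. It contains $\delta$ and moves exactly $H$, so $\dim W<|H|$. For $h\in H$, equation \eqref{tilt} forces $b_{(h,0)}(\delta)\ne b_{(h,1)}(\delta)$, and expresses $q_h$ as a smooth function of $\delta$. So $(q_h)_{h\in H}$ lies in a smooth image of an open subset of $W$, which is null. There are finitely many $H$, and Fubini's theorem completes the proof.
\end{proof}

For example, let $\theta$ be free in the AR(1) model and let all three dropout coefficients be constant in time, the kind of constraint used by \citet{molenberghs97}. A line moves at least $T-1$ states, and a larger subspace moves all $2(T-1)$. So this model is generically identifiable for $T\ge3$.

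Without the strict inequality, uniqueness is intractable. Our reduction adapts the use of maximum cuts by \citet{poljak93} for interval matrices.

\begin{theorem}\label{thm:hard}
Given $T$ and homogeneous linear constraints on $\tau$ with integer coefficients, it is coNP-hard to decide whether the constrained logistic AR(1) model is generically identifiable. The same holds for deciding whether $I(\xi)=\{\xi\}$ for every $\xi$. Both statements remain true for models in which every identified set is finite.
\end{theorem}

\begin{proof}
It is NP-complete to decide whether the maximum cut size $c$ of a graph is at least a given integer $k\ge1$ \citep{garey76}. Orient the edges and put $\kappa=2k-1$. Index the times $2,\dots,T$ by the vertices and the edges. Put $m_t=\tau_{t0}+\tau_{tt}/2$, and impose
\[
\frac{\tau_{ee}}2=m_u-m_v\ \text{ for each edge }e=(u,v),\qquad
\frac{\tau_{vv}}2=\frac1\kappa\sum_em_e\ \text{ for each vertex }v .
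\]
The $m_t$ and $\tau_{t,t-1}$ are free coordinates for $\tau$.

Let $\mu_t$ and $\ell_t$ be the changes in $m_t$ and $\tau_{tt}/2$ caused by $\delta$. For the state $(t,y_{t-1}=0)$, write $q_t$ for $q_h$. Equation \eqref{tilt} for this state reads
\[
\mu_t=-\psi_t(\ell_t),\qquad \psi_t(\ell)=\log\{(1-q_t)e^{-\ell}+q_te^{\ell}\}.
\]
The equation for the state $(t,y_{t-1}=1)$ then has a unique solution for the change in $\tau_{t,t-1}$. Put $z=\kappa^{-1}\sum_e\mu_e$. Then $\mu_v=-\psi_v(z)$, and $\ell_e=\psi_v(z)-\psi_u(z)$ for $e=(u,v)$. So $I(\xi)$ is in bijection with the fixed points of
\[
G(z)=-\frac1\kappa\sum_{e=(u,v)}\psi_e\bigl(\psi_v(z)-\psi_u(z)\bigr).
\]
The function $G$ is analytic and $G(0)=0$. It is bounded, because each $\psi_v(z)-|z|$ is bounded. Hence it has finitely many fixed points. Moreover,
\[
G'(z)=\frac1\kappa\sum_{e=(u,v)}\psi_e'(\ell_e)\{\psi_u'(z)-\psi_v'(z)\},\qquad |\psi_t'|<1,\qquad \psi_t'(0)=2q_t-1 .
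\]
By convexity, the maximum of $\sum_{(u,v)}|p_u-p_v|$ over all $p_v\in[-1,1]$ is $2c$.

If $c<k$, then $G'\le(2k-2)/\kappa<1$. So $0$ is the only fixed point, and $I(\xi)=\{\xi\}$ for every $\xi$. If $c\ge k$, the $q_t$ can be chosen so that $G'(0)>1$, and this inequality holds on a nonempty open set of $\xi$. Since $G$ is bounded, it then has a positive fixed point, and the model is not generically identifiable.
\end{proof}

\section{Application to the DMPA Trial}

For the DMPA data, \citet{morikawa14} used a logistic AR(2) response model with the dose $x\in\{0,1\}$ as a covariate, and excluded the dose from the dropout model. A higher dose could plausibly affect withdrawal directly. We therefore ask whether the dropout logit may be enlarged to
\[
\tau_{t0}+\tau_{t,t-1}y_{t-1}+\tau_{tt}y_t+\gamma_tx .
\]
This is a question about the design, so no fitting is needed. All parameters are specific to one time. Time $1$ is an ordinary logistic regression. At times $3$ and $4$, Proposition~2.2 of \citet{morikawa14}, applied within each arm, identifies the parameters when the coefficient of $y_{t-2}$ is nonzero.

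At time $2$ no instrument is left. There are $7$ parameters, and the $8$ cells are the vertices $(y_1,x,y_2)$ of a cube. For a set $K$ of cells, $d(K)$ is the rank of the vectors $(1,y_1,x)$ plus the rank of the vectors $(1,y_1,x,y_2)$. This gives the following bounds.
\begin{center}
\begin{tabular}{c|ccccccc}
$|K|$&1&2&3&4&5&6&7\\\hline
lower bound for $d(K)$&2&3&5&5&7&7&7
\end{tabular}
\end{center}
Choose any seven cells. All proper subsets satisfy \eqref{count}, so it remains to see that the seven are not simplicial. If they were, their dropout predictors would be seven distinct edges of a bipartite graph whose edges span a space of dimension $4$. Such a graph has at most six edges. By Theorem~\ref{thm:main}, the enlarged model is finitely identifiable.

Suppose instead that dropout at time $2$ depends only on the dose when $Y_2=0$, and only on $Y_1$ when $Y_2=1$. This model also has $7$ parameters and $8$ cells at that time. It is Example~\ref{ex:two}, and it is not finitely identifiable.

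\section{Conclusions and Discussion}

For the models \eqref{resp}--\eqref{drop}, the comparison of parameters with cells becomes exact after two changes. It must be made for all subsets of cells, and simplicial subsets must be credited with one parameter fewer. Homogeneous linear constraints need no separate treatment. The proof uses only the form \eqref{f} of the cell probabilities. It therefore applies unchanged to any product of two logistic regressions with separate parameters on a finite design, such as zero-inflated logistic regression, whose identifiability is reviewed by \citet{tomo26}.

Several limitations remain. Theorem~\ref{thm:main} concerns almost every parameter value and does not describe the exceptional ones. It gives finiteness rather than uniqueness. Theorem~\ref{thm:hard} shows that an efficient general criterion for uniqueness should not be expected, but we do not know the right analogue of Proposition~\ref{prop:strict} for unsaturated response models. Finally, marginal models with restricted means, hybrid models and intermittent missingness do not in general lead to the form \eqref{f}, and are not covered.

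\appendix
\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

The rank of a matroid is the size of any maximal independent set. It is therefore enough to decide, for an independent set $J$ and a cell $e\notin J$, whether $J\cup\{e\}$ is independent.

\emph{Reduction to one set.} The function $g(K)=d(K)-|K|$ is submodular on the sets $K$ with $e\in K\subseteq J\cup\{e\}$. An integer-valued submodular function that can be evaluated in polynomial time can be minimized in polynomial time \citep{gls81}. The minimizers of $g$ are closed under intersection. The smallest one, $K_0$, is found by minimizing $(|E|+1)g(K)+|K|$.

If $g(K_0)<0$, then $K_0$ is dependent. Any circuit $C\subseteq J\cup\{e\}$ contains $e$, and Lemma~\ref{lem:conn} gives $|C|-1=r(C)\ge d(C)-1$, that is, $g(C)\le0$. So if $g(K_0)>0$, then $J\cup\{e\}$ is independent.

Suppose that $g(K_0)=0$. If $K_0$ is simplicial, it is dependent by Lemma~\ref{lem:upper}. Conversely, suppose that there is a circuit $C\subseteq J\cup\{e\}$. Then $g(C)=0$, so $K_0\subseteq C$, and $C$ is simplicial by Lemma~\ref{lem:conn}. Hence $K_0$ is simplicial and dependent, and $K_0=C$. We thus need a test on $K=K_0$ that accepts only simplicial sets, and that accepts whenever $K$ is a circuit with $d(K)=|K|$.

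\emph{The test.} Let $N$ be the space of $(n_k,n'_k)_{k\in K}$ with $\sum_k(n_ka_k+n_k'b_k)=0$. Consider the following equations in unknown forms $w_k\in V_K$:
\begin{equation}\label{lin}
w_e=0,\qquad
\sum_{k\in K}\bigl\{n_k(2w_ka_k+a_k^2)+n_k'(2w_kb_k+b_k^2)\bigr\}=0\quad\text{for all }(n_k,n_k')\in N .
\end{equation}
The sums are required to vanish as quadratic forms, and it suffices to use a basis of $N$. So \eqref{lin} is a rational linear system of polynomial size. Accept if it has a unique solution and this solution is a witness. Conditions (a) and (b) of Definition~\ref{def:simp} are checked by a rank computation and by two-colouring a graph. Only simplicial sets are accepted.

Now let $K$ be a circuit with $d(K)=|K|$, and work in the quotient space used in Lemma~\ref{lem:conn}. That lemma gives a witness in $V_K$, which we translate so that $w_e=0$. For an element of $N$,
\[
\sum_k\bigl[n_k\{(w_k+a_k)-w_k\}+n_k'\{(w_k+b_k)-w_k\}\bigr]=0
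\]
is an affine relation among the forms in $\W$. So the total coefficient of each form is zero. The sum therefore still vanishes when every form is replaced by its square, and the witness solves \eqref{lin}.

It remains to prove uniqueness. The difference $(z_k)$ of two solutions satisfies $z_e=0$ and $\sum_kz_k(n_ka_k+n_k'b_k)=0$ on $N$. Take $\xi\in\Omega$, and evaluate this identity at the vector $\zeta=\zeta(\xi)$ of Lemma~\ref{lem:upper}. The numbers $z_k(\zeta)a_k(\zeta)$ and $z_k(\zeta)b_k(\zeta)$ satisfy all linear relations among the forms $a_k$ and $b_k$. Hence there is a vector $\chi$ with
\[
a_k(\chi)=z_k(\zeta)\,a_k(\zeta),\qquad b_k(\chi)=z_k(\zeta)\,b_k(\zeta),\qquad k\in K .
\]
By \eqref{zeta}, every $j_k(\xi)$, $k\in K$, vanishes at $\chi$. The common kernel of these forms has dimension $d(K)-r(K)=1$, so $\chi$ is a multiple of $\zeta$. Since $a_k(\zeta)\neq0$, all the $z_k(\zeta)$ are equal, and so they equal $z_e(\zeta)=0$.

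Finally, the functions $e^{-w(\xi)}$, $w\in\W$, are linearly independent on $\Omega$. So the vectors $\varphi$ in Lemma~\ref{lem:upper} span $\R^{\W}$. The map $\varphi\mapsto\zeta$ is well defined, linear and onto, because the differences of elements of $\W$ span $V_K$. Thus the vectors $\zeta(\xi)$ span the whole space, and every $z_k$ is zero. \qed

\section{Proof of Proposition \ref{prop:ar1}}\label{app:ar1}

Write $\xi_t=(\theta_0,\theta_1,\tau_0,\tau_1,\tau_2)$ for the five coefficients at time $t$, in the order of the proposition. For $i=0,1$, put
\[
p_i=\sigma(\theta_0+i\theta_1),\qquad
A_i=\frac{p_i}{\sigma(\tau_0+i\tau_1)},\qquad
S_i=A_i+\frac{1-p_i}{\sigma(\tau_0+i\tau_1+\tau_2)},\qquad R=\frac{S_0}{S_1}.
\]
Let the response logit for $y_{t-1}=i$ change at rate $\varepsilon_i$. The two corresponding $f_k$ are stationary exactly when the dropout logits for $y_t=0$ and $y_t=1$ change at rates $-A_i\varepsilon_i$ and $(S_i-A_i)\varepsilon_i$. The difference $S_i\varepsilon_i$ is the rate of $\tau_2$ for both $i$. So the kernel of the Jacobian at time $t$ is spanned by
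\[
v(\xi_t)=(1,\ R-1,\ -A_0,\ A_0-A_1R,\ S_0),
\]
whose entries are nonzero almost everywhere.

Let $v_Q$ be the subvector indexed by $Q$. The kernel for the constrained model consists of the families $(c_tv(\xi_t))_t$ for which $c_tv_Q(\xi_t)$ does not depend on $t$. It is zero exactly when the $v_Q(\xi_t)$ are not all parallel. By Theorem~\ref{thm:main}, the model is finitely identifiable if and only if $T\ge3$ and the direction of $v_Q$ depends on a coefficient outside $Q$. This requires $2\le|Q|\le4$, which we now assume.

\emph{Case 1: $Q\subseteq\{\theta_0,\tau_0,\tau_2\}$.} The relevant entries are $1$, $-A_0$ and $S_0$. The quantity $A_0$ depends only on $(\theta_0,\tau_0)$, and $S_0$ only on $(\theta_0,\tau_0,\tau_2)$. This gives the two exceptions. For $Q=\{\theta_0,\tau_2\}$, $S_0$ depends on $\tau_0$. For $Q=\{\tau_0,\tau_2\}$, $A_0/S_0$ depends on $\theta_0$.

\emph{Case 2: $Q$ contains $\theta_1$ or $\tau_1$, but not $\tau_2$.} Vary $\tau_2$. Then $A_0$ and $A_1$ are fixed, and are distinct almost everywhere. The ratio $R$ varies, since its limits as $\tau_2\to\infty$ and $\tau_2\to-\infty$ are
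\[
\frac{1+p_0e^{-\tau_0}}{1+p_1e^{-\tau_0-\tau_1}}\qquad\text{and}\qquad e^{\tau_1}\frac{1-p_0}{1-p_1},
\]
which differ almost everywhere. So the ratio of the second or the fourth entry of $v$ to any other of its first four entries varies.

\emph{Case 3: $Q$ contains $\tau_2$, and also $\theta_1$ or $\tau_1$.} Up to sign, the ratio of the second or the fourth entry to the last is
\[
D=H(\theta_0+\theta_1,\tau_0+\tau_1,\tau_2)-H(\theta_0,\tau_0,\tau_2),
\]
where $H(\theta_0,\tau_0,\tau_2)$ is $1/S_0$ or $A_0/S_0$, respectively. In both cases $H$ is bounded, depends on each of its first two arguments, and tends to $0$ as $\tau_2\to-\infty$. Hence $D$ depends on $\theta_1$, $\tau_1$ and $\tau_2$. If $D$ did not depend on $\theta_0$, the derivative of $H$ in its first argument would be a function of $\tau_2$ alone. By boundedness it would be zero, a contradiction. The same argument applies to $\tau_0$. So $D$ depends on all five coefficients, and one of them lies outside $Q$. \qed

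\end{document}
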